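# Primal-Duality of Randomized Methods: Recovering the Primal Solution of a General Convex Problem Has Quadratic Worst-Case Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**—The sum of an unknown convex functional $g$ on a known compact convex set and a known convex penalty for the residual $Ax-b$ is minimized by passing to the dual problem. The functional is accessible only through an oracle for the inner problem. Suppose that a randomized method solves the dual problem with accuracy $\varepsilon$ in $N$ oracle calls for every convex $g$. It is shown that a primal solution with accuracy $2\varepsilon$ can then be recovered from $7N$ independent runs of the method (both statements hold with probability at least $2/3$). Examples on the simplex with specially chosen penalties show that this result is sharp. For every fixed $C\ge2$, primal accuracy $C\varepsilon$ may require $\Omega(N^2)$ calls by any method, and for $C<2$ its cost is not bounded by any function of $N$. If the method is known to work only for functionals that are $\mu$-strongly convex in the 2-norm, then $O(N^4)$ calls give primal accuracy $6\varepsilon$ for $2\mu$-strongly convex functionals.

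**Keywords:** primal-dual methods, randomized methods, dual problem, affine constraints, accuracy certificates, oracle complexity, strong convexity.

## 1. INTRODUCTION

In this paper, we determine to what extent an arbitrary randomized method is primal-dual. A method for the dual problem has this property if the primal solution can be recovered from its run with comparable accuracy and at comparable cost. Anikin, Gasnikov, Dvurechensky, Tyurin, and Chernov [1] established the property for the fast gradient method. They also recorded a general thesis of Nemirovski [1, Remark 13]: essentially every reasonable method is primal-dual, possibly after a modification.

So far, the thesis has mostly been verified one method at a time (see [1–3] and the survey [4]). The closest general result is due to Grimmer and Wang [5], who derive primal-dual guarantees from nondegenerate performance-estimation proofs for first-order methods. For deterministic methods that work on all convex functionals, the thesis follows from a short argument recalled in Remark 1. For the classical Lipschitz classes on $\ell_p$-balls, it is not in question, since randomization does not improve on the known deterministic methods [6, 7]. For general randomized methods, we know of no earlier recovery bound or counterexample. We show that the thesis holds for them if the number of oracle calls may be squared, and that in general it fails otherwise. Each theorem is stated after the derivation that proves it.

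In Section 2, we consider any randomized method that attains dual accuracy $\varepsilon$ in $N$ calls for all convex functionals on a given compact convex set. Repeating the method gives primal accuracy $2\varepsilon$ in $7N^2$ calls. This bound involves no dimension, norm, or Lipschitz constant. Section 3 treats methods that require strong convexity in the 2-norm. Here we obtain accuracy $6\varepsilon$ in $O(N^4)$ calls, given a margin of two in the strong convexity constant.

In Section 4, we construct problems on the $n$-dimensional simplex whose dual is solved with accuracy $\varepsilon$ in $O(\sqrt n)$ calls, while every method needs $\Omega(n)$ calls for primal accuracy $C\varepsilon$. The constant $C$ is arbitrary but fixed. For $C<2$, we give problems with the same primal lower bound whose dual is solved in six calls. Both constructions use special penalties in place of the Euclidean norm of the residual. Their lower bounds already hold for separable strongly convex quadratic functionals.

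## 2. PRIMAL-DUALITY OF AN ARBITRARY RANDOMIZED METHOD

Fix a nonempty compact convex set $Q\subset\mathbb R^n$, an $m\times n$ matrix $A$, a vector $b\in\mathbb R^m$, and a convex function $\varphi:\mathbb R^m\to\mathbb R$. These data are known to the method. For $\mu\ge0$, let $\mathcal G_\mu$ consist of all proper lower semicontinuous functions $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ that equal $+\infty$ outside $Q$ and for which $g(x)-\frac\mu2\|x\|_2^2$ is convex. For $g\in\mathcal G_\mu$, consider the problem

$$P(x)=g(x)+\varphi(Ax-b)\to\min_x \tag{1}$$

and its dual

$$D(y)=F(y)+\varphi^*(y)\to\min_y,\qquad F(y)=\max_x\{\langle y,b-Ax\rangle-g(x)\}, \tag{2}$$

where $\varphi^*$ is the conjugate of $\varphi$. By Fenchel's duality theorem [8, Section 31], both minima are attained and $\min D=-P_*$, where $P_*=\min P$. For another functional $\bar g$, the same objects are denoted by $P_*(\bar g)$, $F_{\bar g}$, and $D_{\bar g}$.

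Affine constraints correspond to $\varphi=2R\|\cdot\|_2$. Indeed, suppose that the problem $\min\{g(x):Ax=b\}$ has optimal value $g_*$ and a Lagrange multiplier of norm at most $R$. Then $g(x)\ge g_*-R\|Ax-b\|_2$. Hence $P_*=g_*$, and $P(x)-P_*\le\varepsilon$ implies

$$|g(x)-g_*|\le\varepsilon,\qquad R\|Ax-b\|_2\le\varepsilon .$$

Given any $y\in\mathbb R^m$, the *oracle* returns a maximizer $x(y)$ in (2) and the value $g(x(y))$. If the maximizer is not unique, the oracle uses an arbitrary fixed selection. A *method* chooses its queries and its output as functions of the previous answers and a random seed. All these rules are assumed to be Borel measurable.

A *dual method* makes $N$ queries $y^1,\dots,y^N$ and outputs $y^N$. Requiring the output to be queried costs at most one call. We say that the method has accuracy $\varepsilon>0$ and reliability $p>0$ on $\mathcal G_\mu$ if

$$\Pr\{D(y^N)-\min D\le\varepsilon\}\ge p$$

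for every $g\in\mathcal G_\mu$ and every oracle. Let $N_D(\varepsilon,\mu)$ be the least $N$ for which this is possible with $p=2/3$. Define $N_P(\varepsilon,\mu)$ in the same way for methods that output a point $\hat x$ with $P(\hat x)-P_*\le\varepsilon$. No restriction is placed on how $\hat x$ is formed.

We first show that a dual method must, with probability at least $p$, refute any fixed overstated lower bound on $P_*$. Let the method have accuracy $\varepsilon$ and reliability $p$ on $\mathcal G_\mu$. Fix $g\in\mathcal G_\mu$ and its oracle, and let

$$T=\{x(y^1),\dots,x(y^N)\}$$

be the random set of answers in one run. Let $a$ be a nonrandom function such that $a(x)-\frac\mu2\|x\|_2^2$ is affine and

$$\min_{x\in Q}\{a(x)+\varphi(Ax-b)\}>P_*+\varepsilon. \tag{3}$$

We claim that

$$\Pr\{g(x)<a(x)\text{ for some }x\in T\}\ge p. \tag{4}$$

To see this, set $\bar g=\max\{g,a\}$. Then $\bar g\in\mathcal G_\mu$ and $P_*(\bar g)>P_*+\varepsilon$. If $g(x(y))\ge a(x(y))$, then $x(y)$ is also a maximizer for $\bar g$, with the same value. Choose an oracle for $\bar g$ that gives this answer at every such $y$. For each seed outside the event in (4), the runs on $g$ and $\bar g$ coincide, and

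$$D_{\bar g}(y^N)=D(y^N)\ge-P_*>\min D_{\bar g}+\varepsilon .$$

The method fails on $\bar g$ for these seeds, so their probability is at most $1-p$. This proves (4).

Now let $\mu=0$. Make $K\ge1$ independent runs with answer sets $T_1,\dots,T_K$, and put $S=T_1\cup\dots\cup T_K$. For a probability vector $\lambda$ on $S$, write $x_\lambda=\sum_{u\in S}\lambda_u u$. Solve the convex problem

$$U(\lambda)=\sum_{u\in S}\lambda_u g(u)+\varphi(Ax_\lambda-b)\to\min_\lambda, \tag{5}$$

which requires no oracle calls, and let $\hat x=x_\lambda$ for an optimal $\lambda$. By convexity, $P(\hat x)\le\min U$. Moreover, $\min U=P_*(g_S)$, where

$$g_S(x)=\min\Big\{\sum_{u\in S}\lambda_ug(u):\ x_\lambda=x\Big\}.$$

The minimum over an empty set is $+\infty$. The function $g_S$ belongs to $\mathcal G_0$ and coincides with $g$ on $S$. Equip it with the oracle that returns the lexicographically first maximizer of $\langle y,b-Au\rangle-g(u)$ over $u\in S$.

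Inequality (4) concerns a single function $a$, and a union bound over all such functions would involve the dimension. To avoid this, we apply the method, in the analysis only, to the functional built from its own answers.

Add one more independent run $T_{K+1}$. Let $S_0$ be the union of all $K+1$ answer sets, and let $S_i$ be the union of all of them except $T_i$. Run the method on $g_{S_0},g_{S_1},\dots,g_{S_{K+1}}$ with one common seed, independent of the sets $T_i$. Denote the output for $g_{S_i}$ by $z_i$. For $i=1,\dots,K+1$, define

$$a_i(x)=\langle z_i,b-Ax\rangle-F_{g_{S_i}}(z_i),\qquad E_i=\{g(x)<a_i(x)\text{ for some }x\in T_i\}.$$

At most $N$ of the events $E_i$ can occur simultaneously. Indeed, for each of the $N$ answers in the run on $g_{S_0}$, mark one index $j$ such that $T_j$ contains this answer. Suppose that $i$ is unmarked. Then all these answers belong to $S_i$ and remain the first maximizers at their queries. By induction on the number of the query, the runs on $g_{S_0}$ and $g_{S_i}$ coincide. Their common last answer gives $F_{g_{S_0}}(z_i)=F_{g_{S_i}}(z_i)$, which excludes $E_i$. By symmetry, all $E_i$ have the same probability. Therefore,

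$$\Pr(E_{K+1})\le\frac N{K+1}. \tag{6}$$

On the other hand, $S_{K+1}=S$. Consider the event $\mathcal B=\{P_*(g_S)>P_*+2\varepsilon\}$, and fix $T_1,\dots,T_K$ for which it occurs. With probability at least $p$, the method succeeds on $g_S$. In that case, for all $x$,

$$a_{K+1}(x)+\varphi(Ax-b)\ge-D_{g_S}(z_{K+1})\ge P_*(g_S)-\varepsilon>P_*+\varepsilon .$$

Thus $a_{K+1}$ satisfies (3). It is independent of $T_{K+1}$, so (4) yields

$$\Pr(E_{K+1})\ge p^2\Pr(\mathcal B).$$

Comparing this with (6), we arrive at the main result of the section.

**Theorem 1.** *Let a dual method with $N$ oracle calls have accuracy $\varepsilon$ and reliability $p$ on $\mathcal G_0$. Then, for every $g\in\mathcal G_0$ and every oracle, the point $\hat x$ recovered by* (5) *from $K$ independent runs satisfies*

$$P(\hat x)\le\min U\le P_*+2\varepsilon$$

*with probability at least $1-N/(p^2(K+1))$. In particular, for all $Q$, $A$, $b$, and $\varphi$,*

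$$N_P(2\varepsilon,0)\le7N_D(\varepsilon,0)^2. \tag{7}$$

**Remark 1.** For a deterministic method, one run suffices and no accuracy is lost. Its run on $g$ is also a run on $g_T$ with a suitable oracle, whence $P_*(g_T)\le-D(y^N)+\varepsilon\le P_*+\varepsilon$. This is the usual reasoning of information-based complexity [6], and we do not claim it as new. It fails for randomized methods because $g_T$ depends on the seed.

**Remark 2.** The counting behind (6) is the sampling argument of Clarkson [9] and Gärtner and Welzl [10], with the $N$ answers of the method in the role of a basis. The proof of (4) resembles Nisan's block sensitivity argument [11]. For total Boolean functions, bounded-error algorithms can be made error-free at a nearly quadratic cost [12], and (7) can be viewed as a counterpart of this fact for convex duality.

**Remark 3.** The recovery has a computable stopping criterion. Let $\hat y$ be the best dual output obtained so far, and stop when $\min U+D(\hat y)\le3\varepsilon$. This certifies $P(\hat x)+D(\hat y)\le3\varepsilon$. For $p=2/3$, a group of $7N$ runs meets the criterion with probability at least $1-9/28-3^{-7}>2/3$. Hence the expected number of runs is at most $11N$. Since the runs are independent, they can be executed in parallel. Thus the procedure of Theorem 1 needs no more sequential rounds of oracle calls than the original method.

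**Remark 4.** Let $Q$ be the unit ball of the dual of some norm, $A=-I$, and $b=0$. Let $\varphi$ be the support function of a compact convex set $Y$. Then (2) is the minimization over $Y$ of an arbitrary convex 1-Lipschitz function with a first-order oracle. Theorem 1 therefore also turns any randomized method for this class into one that certifies its accuracy by a convex combination of linearizations (cf. [3]).

## 3. APPLICATION TO THE MINIMIZATION OF STRONGLY CONVEX FUNCTIONALS

Suppose now that the dual method has accuracy $\varepsilon$ and reliability $p$ only on $\mathcal G_\mu$, where $\mu>0$. It cannot be applied to the polyhedral functional $g_S$. After a quadratic term is added to $g_S$, a single answer may depend on all the points of $S$, and (6) breaks down. We restore a bound of this kind by randomly perturbing the values of the functional.

Let $g\in\mathcal G_{2\mu}$. For answers $x_i$ and a probability vector $\lambda$, put $x_\lambda=\sum_i\lambda_ix_i$ and replace (5) by

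$$U_\mu(\lambda)=\sum_i\lambda_i\big\{g(x_i)-\mu\|x_i-x_\lambda\|_2^2\big\}+\varphi(Ax_\lambda-b)\to\min_\lambda. \tag{8}$$

We have $\sum_i\lambda_i\|x_i-x_\lambda\|_2^2=\sum_i\lambda_i\|x_i\|_2^2-\|x_\lambda\|_2^2$. Hence (8) is a convex problem, and the convexity of $g-\mu\|\cdot\|_2^2$ gives $P(x_\lambda)\le U_\mu(\lambda)$.

It suffices to estimate (8) when only one answer is kept from each run, its number being chosen uniformly from $1,\dots,N$. Let $x_1,\dots,x_{K+1}$ be obtained in this way from independent runs. The last point, like everything that follows, is used only in the analysis.

Let $x_*$ solve (1), and let $\sigma_1,\dots,\sigma_{K+1}$ be further independent random variables, uniform on $[0,1]$. Set

$$\omega(x)=\frac\mu2\|x-x_*\|_2^2,\qquad \rho_i=\varepsilon+\omega(x_i),\qquad c_i=g(x_i)-\omega(x_i)-\sigma_i\rho_i,$$

$$g_0(x)=\omega(x)+\min\Big\{\sum_{j=1}^{K+1}\lambda_jc_j:\ x_\lambda=x\Big\}.$$

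For $i=1,\dots,K+1$, define $g_i$ by the same formula with the additional constraint $\lambda_i=0$. All these functionals belong to $\mathcal G_\mu$.

We first check that the perturbation is harmless. Since $c_j\ge g(x_j)-2\omega(x_j)-\varepsilon$ and

$$2\sum_j\lambda_j\omega(x_j)=2\omega(x_\lambda)+\mu\sum_j\lambda_j\|x_j-x_\lambda\|_2^2,$$

we obtain

$$\omega(x_\lambda)+\sum_j\lambda_jc_j+\varphi(Ax_\lambda-b)\ge U_\mu(\lambda)-\omega(x_\lambda)-\varepsilon.$$

Strong convexity gives $2\omega(x_\lambda)\le P(x_\lambda)-P_*\le U_\mu(\lambda)-P_*$. Consequently, if (8) is formed from $x_1,\dots,x_K$, then

$$\min U_\mu-P_*\le2\big(P_*(g_{K+1})-P_*+\varepsilon\big). \tag{9}$$

It remains to bound the probability of the event $\mathcal B=\{P_*(g_{K+1})>P_*+2\varepsilon\}$.

Fix a query $y$. The inner problem for $g_0$ is the minimization of

$$\Phi(\lambda)=\omega(x_\lambda)+\sum_j\lambda_j\big(c_j-\langle y,b-Ax_j\rangle\big)$$

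over probability vectors. The inner problem for $g_i$ has the additional constraint $\lambda_i=0$. Denote the corresponding answers, which are unique, by $\bar x$ and $\bar x^{\,i}$. The partial derivatives of $\Phi$ are $\psi_j(x_\lambda)$, where

$$\psi_j(x)=c_j-\langle y,b-Ax_j\rangle+\mu\langle x-x_*,x_j\rangle .$$

A probability vector is optimal if and only if it is supported on the admissible indices with the smallest partial derivative. Define

$$v_i(y)=\frac1{\rho_i}\Big(\min_{j\ne i}\psi_j(\bar x^{\,i})-\psi_i(\bar x^{\,i})\Big).$$

If $v_i(y)\le0$, then a vector that is optimal for $g_i$ is also optimal for $g_0$. In this case the two oracles give the same point and the same value at $y$. We claim that, for every $y$,

$$\sum_{i=1}^{K+1}\min\{1,v_i(y)_+\}\le9, \tag{10}$$

where $t_+=\max\{t,0\}$.

Let $\lambda$ be optimal for $g_0$. If $\lambda_i=0$, then $\bar x^{\,i}=\bar x$ and $v_i(y)\le0$. Among the indices in the support of $\lambda$, choose $r$ with the smallest $\|x_r-x_*\|_2$. Let $i\ne r$ be another index in the support. For any probability vector $\lambda'$,

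$$\Phi(\lambda')-\Phi(\lambda)=\sum_j(\lambda'_j-\lambda_j)\psi_j(\bar x)+\frac\mu2\|x_{\lambda'}-\bar x\|_2^2 .$$

The sum on the right is nonnegative. It vanishes for the vector obtained from $\lambda$ by transferring the weight $\lambda_i$ to the index $r$. Comparing this vector with one that is optimal for $g_i$, we find

$$\|\bar x^{\,i}-\bar x\|_2\le\lambda_i\|x_r-x_i\|_2 .$$

Since $\psi_r(\bar x)=\psi_i(\bar x)$ and $\|x_r-x_i\|_2\le2\|x_i-x_*\|_2$, it follows that

$$\rho_iv_i(y)\le\psi_r(\bar x^{\,i})-\psi_i(\bar x^{\,i})=\mu\langle\bar x^{\,i}-\bar x,x_r-x_i\rangle\le\mu\lambda_i\|x_r-x_i\|_2^2\le8\lambda_i\rho_i .$$

Thus the indices $i\ne r$ contribute at most 8 to (10), and $r$ contributes at most 1.

Now run the method on $g_0,g_1,\dots,g_{K+1}$ with one common independent seed. For $i\ge1$, let $y$ be the first query of the run on $g_i$ at which $v_i(y)>0$, and put $W_i=\min\{1,v_i(y)\}$. If there is no such query, put $W_i=0$. The runs on $g_i$ and $g_0$ make the same queries up to and including this one. Summing (10) over the $N$ queries of the run on $g_0$ therefore gives $\sum_iW_i\le9N$. By symmetry,

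$$\mathbb E\,W_{K+1}\le\frac{9N}{K+1}. \tag{11}$$

Next we bound this expectation from below. Let $y^1,\dots,y^N=z$ be the queries of the run on $g_{K+1}$, and let $\tilde x$ be its last answer. Then $v_{K+1}(y^t)=\sigma_{K+1}+u_t$, where $u_1,\dots,u_N$ do not depend on $\sigma_{K+1}$. At the query $z$, the optimality condition gives

$$\min_{j\le K}\psi_j(\tilde x)=-F_{g_{K+1}}(z)-\omega(\tilde x)+\mu\langle\tilde x-x_*,\tilde x\rangle .$$

Substituting this into the definition of $v_{K+1}$, we obtain

$$\rho_{K+1}u_N=a(x_{K+1})-g(x_{K+1}),\qquad a(x)=\langle z,b-Ax\rangle-F_{g_{K+1}}(z)+\frac\mu2\|x-\tilde x\|_2^2 .$$

For all $x$, we have $a(x)+\varphi(Ax-b)\ge-D_{g_{K+1}}(z)$. Hence $a$ satisfies (3) whenever $\mathcal B$ occurs and the method succeeds on $g_{K+1}$. The function $a$ is independent of the run from which $x_{K+1}$ was drawn. By (4),

$$\Pr\{u_N>0\}\ge\frac{p^2}N\Pr(\mathcal B). \tag{12}$$

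Fix all the random variables except $\sigma_{K+1}$, and assume that $u_N>0$. Put $s_0=1$ and $s_t=\min\{s_{t-1},(-u_t)_+\}$, so that $s_N=0$. If $s_t<\sigma_{K+1}<s_{t-1}$, then $y^t$ is the first query with $v_{K+1}>0$, and $W_{K+1}\ge\sigma_{K+1}-s_t$. The conditional expectation of $W_{K+1}$ is therefore at least

$$\frac12\sum_{t=1}^N(s_{t-1}-s_t)^2\ge\frac1{2N}.$$

Together with (11) and (12), this yields $\Pr(\mathcal B)\le18N^3/(p^2(K+1))$. In view of (9), we have proved the following result.

**Theorem 2.** *Let a dual method with $N$ oracle calls have accuracy $\varepsilon$ and reliability $p$ on $\mathcal G_\mu$, where $\mu>0$. Then, for every $g\in\mathcal G_{2\mu}$, the point $\hat x$ recovered by* (8) *from $K$ independent runs satisfies $P(\hat x)\le P_*+6\varepsilon$ with probability at least $1-18N^3/(p^2(K+1))$. In particular, for all $Q$, $A$, $b$, and $\varphi$,*

$$N_P(6\varepsilon,2\mu)\le122\,N_D(\varepsilon,\mu)^4 .$$

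**Remark 5.** The estimate of $v_i(y)$ in terms of $\lambda_i$ is close to the leave-one-out bounds for support vector machines [13]. Such a bound alone would not suffice here, because an arbitrarily small change in one answer can change the rest of the run completely. The variables $\sigma_i$ make it unlikely that the first change is very small.

**Remark 6.** For the Euclidean penalty, the recovery in [1] is much cheaper, but it relies on a particular method or on Euclidean regularization of the dual problem. Theorem 2 applies to every method and every convex penalty, and its bound does not involve the size of the dual solution. Its proof uses strong convexity in the 2-norm. It does not give a dimension-free result for the 1-norm, which arises in entropy-linear programming.

## 4. PROBLEMS IN WHICH THE DUAL SOLUTION IS CHEAPER THAN THE PRIMAL ONE

In this section, $Q$ is the unit simplex in $\mathbb R^n$ with $n\ge4$, and

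$$A=-I,\qquad b=0,\qquad\varphi(r)=h(-r),$$

where $h:\mathbb R^n\to\mathbb R$ is convex and nonnegative on $Q$. Thus $P=g+h$ and $F=g^*$. The vertices of $Q$ are denoted by $e_j$, and its center by $x^c$.

We begin with a lower bound for the primal problem. Suppose that there are $\tau,\gamma,\Delta>0$ such that

$$h(x)>h(x^c)+\Delta+2\gamma\quad\text{if }x\in Q\text{ has at least }n/2\text{ coordinates not exceeding }\tau. \tag{13}$$

Consider the separable functionals

$$g_c(x)=\langle c,x\rangle+\frac\mu2\|x\|_2^2,\qquad x\in Q,\quad c\ge0,\quad\mu=\frac\gamma{2n}. \tag{14}$$

Let a method with $N$ calls attain primal accuracy $\Delta$ with probability at least $2/3$ on each of them. We show that

$$N\ge n/30. \tag{15}$$

Draw $c_1,\dots,c_n$ independently and uniformly from $[0,\gamma]$. Call an index $j$ *seen* if some answer has a positive $j$th coordinate. The answer at $y$ has coordinates $x_j=(y_j-c_j-\nu)_+/\mu$ for some number $\nu$. Therefore,

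$$0<x_j<1\quad\Longrightarrow\quad\Big|y_j-c_j-\max_{i\ne j}(y_i-c_i)\Big|<\mu. \tag{16}$$

Fix $j$, and compare the true run with the run that has the same seed and whose oracle maximizes over the face $x_j=0$. The latter run does not depend on $c_j$. The two runs make the same queries up to and including the one at which $j$ is first seen.

At that query, either the answer is $e_j$ or (16) applies. The first case occurs for at most $N$ indices $j$. In the second case, $c_j$ lies in one of $N$ intervals of length $2\mu$ that do not depend on $c_j$. Hence the expected number of seen indices is at most

$$N+n\cdot\frac{2\mu N}\gamma=2N .$$

Since $P_*\le h(x^c)+2\gamma$ and $h\le P$, condition (13) shows that a successful output $\hat x$ has more than $n/2$ coordinates exceeding $\tau$. Choose three indices uniformly and independently of each other and of the run. With probability at least

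$$\frac23-\frac18-\frac{6N}n,$$

none of them is seen and $\hat x_j>\tau$ for one of them.

Increase the costs $c_j$ of the chosen indices by a number $\Gamma$ with $\Gamma\tau>2\gamma+\max_Qh+\Delta$. On the event just described, no answer changes, so the output is still $\hat x$. Its new objective value exceeds $\Gamma\tau$. A vertex whose index was not chosen has objective value at most $2\gamma+\max_Qh$. Thus the method fails on the modified functional, which is of the form (14) and is independent of the seed. It follows that $2/3-1/8-6N/n\le1/3$, which implies (15).

We turn to the dual problem, now for an arbitrary $g\in\mathcal G_0$. Put

$$g_{\min}=\min g=-F(0),\qquad f(y)=F(y)-F(0).$$

After one call at zero, each value of $f$ costs one call. The function $f$ is convex, $f(ue_j)$ is nondecreasing in $u$, and $f(e_j)\le1$. By the definition of the conjugate function,

$$h(x)\ge\beta-\langle y,x\rangle\ \text{ for all }x\in\mathbb R^n\quad\Longrightarrow\quad D(y)\le f(y)-g_{\min}-\beta. \tag{17}$$

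To show that a dual point is nearly optimal, we also need an upper bound on $P_*$. Suppose that $\kappa>0$ and that $f(u_je_j)>\kappa$, with $u_j>0$, for all $j$ in a set $J$. Then there is $\bar x\in Q$ such that

$$g(\bar x)\le g_{\min}+\kappa,\qquad\bar x_j\ge\frac\kappa{nu_j}\quad(j\in J). \tag{18}$$

Indeed, let $x^0=x(0)$. For $j\in J$, put $x^j=x(u_je_j)$ and $\delta_j=g(x^j)-g_{\min}\ge0$. The assumption says that $u_jx^j_j>\kappa+\delta_j$. At the point

$$\frac{\kappa x^j+\delta_jx^0}{\kappa+\delta_j},$$

the value of $g$ is at most $g_{\min}+\kappa$, and the $j$th coordinate is at least $\kappa/u_j$. Averaging these points together with $n-|J|$ copies of $x^0$ gives (18). The methods below never compute $\bar x$. Their analysis uses only its existence.

For the first example, fix $C\ge1$ and an integer $d\ge1$. Put

$$q=\lceil8C\rceil+4,\qquad s=dq^2,\qquad n=ds,\qquad\varepsilon=4\ln n,$$

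and split the coordinates into blocks $J_1,\dots,J_d$ of size $s$. Define

$$h(x)=\max_{1\le i\le d}\frac1s\sum_{j\in J_i}\theta(x_j),\qquad\theta(t)=\max_{1\le u\le n^q}\{1+\ln u-ut\}. \tag{19}$$

The function $\theta$ is convex and nonincreasing. It equals $-\ln t$ on $[n^{-q},1]$ and lies between $q\ln n$ and $q\ln n+1$ on $[0,n^{-q}]$. Thus $h$ is a truncated logarithmic barrier for the worst block.

We have $h(x^c)=\ln n>2$. If at least half of the coordinates of $x\in Q$ do not exceed $\tau=n^{-q}$, then the same holds in some block, and

$$h(x)\ge\frac q2\ln n\ge(4C+2)\ln n>h(x^c)+C\varepsilon+2 .$$

Hence (13) holds with $\Delta=C\varepsilon$ and $\gamma=1$.

To solve the dual problem, define

$$l_j=\max\{l\in\{0,\dots,q\}:\ f(n^le_j)\le1\},\qquad V_i=\frac1s\sum_{j\in J_i}l_j,\qquad V=\max_iV_i .$$

Each $l_j$ can be found by bisection in $\lceil\log_2(q+1)\rceil$ calls. With block $i$, associate the point

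$$y^{(i)}=\frac1s\sum_{j\in J_i}n^{l_j}e_j .$$

By convexity, $f(y^{(i)})\le1$. Taking $u=n^{l_j}$ in (19) gives $h(x)\ge1+V_i\ln n-\langle y^{(i)},x\rangle$. By (17),

$$D(y^{(i)})\le-g_{\min}-V_i\ln n .$$

Apply (18) with $\kappa=1$, $J=\{j:l_j<q\}$, and $u_j=n^{l_j+1}$. Then $\bar x_j\ge n^{-l_j-2}$ for $j\in J$. By the properties of $\theta$, we have $\theta(\bar x_j)\le(l_j+2)\ln n+1$ for all $j$, including those with $l_j=q$. Therefore $P_*\le g_{\min}+2+(V+2)\ln n$, and

$$D(y^{(i)})-\min D\le(V-V_i+2)\ln n+2. \tag{20}$$

The right-hand side is at most $\varepsilon$ as soon as $V_i\ge V-1$.

Such a block can be found by sampling. We use the median elimination algorithm of Even-Dar, Mannor, and Mansour [14]. Given $d$ coins and $\alpha\in(0,1)$, it makes $O(d/\alpha^2)$ tosses. With probability at least $2/3$, it returns a coin whose success probability is within $\alpha$ of the largest one.

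To toss coin $i$, choose $j\in J_i$ uniformly, compute $l_j$, and declare a success with probability $l_j/q$. The success probability of this coin is $V_i/q$, so we take $\alpha=1/q$. We then compute all $l_j$ in the selected block and output $y^{(i)}$. The total number of calls is $O((dq^2+s)\ln q)$. Since $8C\le q\le13C$, relations (15) and (20) give the following theorem.

**Theorem 3.** *There is an absolute constant $c_0$ such that, for every $C\ge1$ and every integer $d\ge1$, the problem on the simplex with penalty* (19) *and $\varepsilon=4\ln n$ satisfies*

$$N_D(\varepsilon,\mu)\le c_0\,dC^2\ln(2C),\qquad N_P(C\varepsilon,\mu)\ge\frac n{30}\ge2d^2C^2$$

*for all $0\le\mu\le1/(2n)$. In particular, by Theorem* 1, *for every fixed $C\ge2$ and $d\to\infty$,*

$$N_D(\varepsilon,0)=\Theta(\sqrt n),\qquad N_P(C\varepsilon,0)=\Theta(n).$$

Thus the exponent in (7) cannot be reduced, even if any constant loss of accuracy is allowed. In particular, the dual method just described has no primal-dual modification of comparable cost.

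It remains to examine the factor 2 in (7). Fix $1\le C<2$ and a positive multiple $n$ of 4. Put $\eta=(2-C)/(C+1)$ and $\varepsilon=1+\eta$, so that $C\varepsilon=2-\eta$. Let $\Sigma(x)$ be the sum of the $n/2$ smallest coordinates of $x$. This function is concave, so

$$h(x)=\max\Big\{0,\ \ 1-n\min_jx_j,\ \ 2-\frac{4n}\eta\Sigma(x)\Big\} \tag{21}$$

is convex. We have $0\le h\le2$ on $Q$ and $h(x^c)=0$. If at least half of the coordinates do not exceed $\tau=\eta^2/(4n^2)$, then $h(x)\ge2-\eta/2$. Hence (13) holds with $\Delta=2-\eta$ and $\gamma=\eta/8$.

Call an index $j$ *free* if $f(ne_j)\le\eta$. The dual method queries zero and tests four independent uniformly chosen indices. If it finds a free index $j$, it outputs $ne_j$. Otherwise it outputs zero. Including the query at the output, it makes six calls.

If $j$ is free, then (17) with $\beta=1$ gives $D(ne_j)\le\eta-g_{\min}-1$. Since $P_*\le g_{\min}+2$, the error of this output is at most $\varepsilon$. If at least $n/4$ indices are free, one is found with probability at least $1-(3/4)^4>2/3$.

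Suppose that fewer than $n/4$ indices are free. Apply (18) to the remaining indices with $\kappa=\eta$ and $u_j=n$. Among any $n/2$ coordinates of $\bar x$, at least $n/4$ are no smaller than $\eta/n^2$. Hence $\Sigma(\bar x)\ge\eta/(4n)$, so $h(\bar x)\le1$ and $P_*\le g_{\min}+1+\eta$. By (17), $D(0)\le-g_{\min}$. Thus in this case the output zero also has error at most $\varepsilon$. Combining this with (15), we obtain the last result.

**Theorem 4.** *Let $1\le C<2$, $\eta=(2-C)/(C+1)$, and $\varepsilon=1+\eta$. For every positive multiple $n$ of $4$, the problem on the simplex with penalty* (21) *satisfies*

$$N_D(\varepsilon,\mu)\le6,\qquad N_P(C\varepsilon,\mu)\ge\frac n{30}$$

*for all $0\le\mu\le\eta/(16n)$. Consequently, for $C<2$, no bound on $N_P(C\varepsilon,0)$ in terms of $N_D(\varepsilon,0)$ alone holds for all problems* (1).

**Remark 7.** The sparsity of oracle answers is a standard source of lower bounds for conditional gradient methods on the simplex [15]. Estimate (15) extends this idea to arbitrary randomized methods with arbitrary outputs. The essential point of Theorems 3 and 4 is that the dual problem escapes this bound for every convex $g$. Krieg [16] found a related effect in zeroth-order global optimization, where a randomized algorithm can compute the optimal value more cheaply than a nearly optimal point.

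**Remark 8.** Both examples can be written with affine constraints as $\min\{g(x)+h(u):x-u=0\}$, where the second term of the functional is known. The Lagrange dual of this problem is (2). If $R$ is the Lipschitz constant of $h$ in the 2-norm, then $P(x)\le g(x)+h(u)+R\|x-u\|_2$. The lower bounds therefore also apply to approximately feasible pairs $(x,u)$, with the error measured as the excess in the functional plus $R\|x-u\|_2$.

**Remark 9.** Two questions remain open. First, Theorems 2 and 3 place the optimal exponent for strongly convex classes between 2 and 4, and we do not know its value. Second, our examples use the fact that the set $b-AQ$ of possible dual gradients is a simplex. For centrally symmetric sets, as in Remark 4, estimate (7) holds, but we have not shown that it is sharp.

## REFERENCES

1. A. S. Anikin, A. V. Gasnikov, P. E. Dvurechensky, A. I. Tyurin, and A. V. Chernov, "Dual approaches to the minimization of strongly convex functionals with a simple structure under affine constraints," Comput. Math. Math. Phys. **57** (8), 1262–1276 (2017).
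2. Yu. Nesterov, "Primal-dual subgradient methods for convex problems," Math. Program. **120** (1), 221–259 (2009).
3. A. Nemirovski, S. Onn, and U. G. Rothblum, "Accuracy certificates for computational problems with convex structure," Math. Oper. Res. **35** (1), 52–78 (2010).
4. A. V. Gasnikov et al., "How to look inside the black box: A survey of Yu. E. Nesterov's contributions," arXiv:2611.07114 (2026).
5. B. Grimmer and A. L. Wang, "Implicit primal-dual guarantees in unconstrained first-order minimization," arXiv:2607.20875 (2026).
6. A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, New York, 1983).
7. G. Braun, C. Guzmán, and S. Pokutta, "Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory," IEEE Trans. Inf. Theory **63** (7), 4709–4724 (2017).
8. R. T. Rockafellar, *Convex Analysis* (Princeton Univ. Press, Princeton, 1970).
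9. K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," J. ACM **42** (2), 488–499 (1995).
10. B. Gärtner and E. Welzl, "A simple sampling lemma: Analysis and applications in geometric optimization," Discrete Comput. Geom. **25** (4), 569–590 (2001).
11. N. Nisan, "CREW PRAMs and decision trees," SIAM J. Comput. **20** (6), 999–1007 (1991).
12. R. Kulkarni and A. Tal, "On fractional block sensitivity," Chicago J. Theor. Comput. Sci. (2016).
13. V. Vapnik and O. Chapelle, "Bounds on error expectation for support vector machines," Neural Comput. **12** (9), 2013–2036 (2000).
14. E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," J. Mach. Learn. Res. **7**, 1079–1105 (2006).
15. M. Jaggi, "Revisiting Frank–Wolfe: Projection-free sparse convex optimization," *Proceedings of the 30th International Conference on Machine Learning* (2013), pp. 427–435.
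16. D. Krieg, "Randomized versus deterministic optimization for convex and symmetric input classes," arXiv:2611.37642 (2026).
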